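\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbb{I}}
\allowdisplaybreaks
\title{\bf\Large A short proof of a corrected limit theorem for the maxima of nonstationary random fields with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Zheng and Tan (2023) stated a joint limit theorem for the maxima of complete and incomplete samples from a nonstationary random field. They assume mixing, anti-clustering and a uniform tail bound, with missingness independent of the field. In this setting we give a short, self-contained proof of an asymptotic formula for the joint probability. The formula shows that their limit is false as printed. We prove it under one more condition on the marginals, which is necessary and sufficient for it to hold for every missingness mechanism with a limiting observation rate. For independent indicators we also prove the almost sure version, under their additional mixing condition with gaps $O(n^{1-\theta})$, $\theta>0$, and without their restriction $n_1=O(n_2)$.

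{\bf Key Words:} extreme value theory; nonstationary random fields; missing observations; almost sure limit theorem

{\bf AMS Classification:} Primary 60G70; secondary 60G60
\end{quote}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a stationary sequence with partial maxima $M_n$, and let the levels $u_n(x)$ satisfy $nP(X_1>u_n(x))\to-\log G(x)$. Under the classical conditions $D$ and $D'$ we have $P(M_n\le u_n(x))\to G(x)$; see Leadbetter et al.\ (1983). Now let only some terms be observed, chosen independently of the sequence, and let $\widetilde M_n$ be their maximum. If the observed proportion tends in probability to $\lambda$, then under $D'$ and a two-level form of $D$,
\[
P\big(\widetilde M_n\le u_n(x),\,M_n\le u_n(y)\big)\to E[G^{\lambda}(x)G^{1-\lambda}(y)],\qquad x<y.
\]
This is due to Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and to Krajka (2011) for random $\lambda$. For constant $\lambda$, Tong and Peng (2011) gave an almost sure version, and Panga and Pereira (2018) considered nonstationary random fields.

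Zheng and Tan (2023, Theorems 2.1 and 2.2) stated the weak and almost sure limits for nonstationary fields and random $\lambda$. Following Krajka's scheme, they discretize $\lambda$ dyadically and compare it with the observed proportion in each block of the mixing argument. We keep $\lambda$ out of the mixing argument altogether. For a fixed set of observed sites the two levels form a single boundary, and the classical estimate for one boundary is uniform in that set. It remains only to find the limit of one weighted sum of the indicators. The whole proof of the weak limit consists of Lemmas 4.1 and 4.2 and one conditioning step.

This route also shows that the two printed theorems are false (Example 2.1), so they cannot be proved as they stand. We prove the formula that does hold under their hypotheses. We then determine exactly which fields give the printed weak limit for all admissible indicators.

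We write $\bn=(n_1,n_2)$, $N=n_1n_2$ and $\R_\bn=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. The index $t$ runs over $\{1,2\}$, $\bn\to\infty$ means $\min(n_1,n_2)\to\infty$, and $\ll$ means $O(\cdot)$. Let $\mathbf X=\{X_\bi,\bi\in\mathbb Z_+^2\}$ be a random field and let $v_{\bn,\bi}\le u_{\bn,\bi}$, $\bi\in\R_\bn$, be real levels. Put
\[
p_{\bn,\bi}=P(X_\bi>v_{\bn,\bi}),\qquad q_{\bn,\bi}=P(X_\bi>u_{\bn,\bi}),\qquad d_{\bn,\bi}=p_{\bn,\bi}-q_{\bn,\bi}.
\]
Throughout we assume that, for constants $C>0$, $\tau$ and $\kappa$,
\begin{equation}\label{tails}
p_{\bn,\bi}\le \frac CN\ \text{ for all }\bn\text{ and }\bi\in\R_\bn,\qquad
\sum_{\bi\in\R_\bn}q_{\bn,\bi}\to\tau,\qquad \sum_{\bi\in\R_\bn}p_{\bn,\bi}\to\kappa .
\end{equation}
A \emph{pattern} is a nonrandom array $a=(a_\bi)$ of zeros and ones. For $I\subseteq\R_\bn$ let
\[
\B_\bn^a(I)=\bigcap_{\bi\in I}\{X_\bi\le w^a_{\bn,\bi}\},\qquad
w^a_{\bn,\bi}=a_\bi v_{\bn,\bi}+(1-a_\bi)u_{\bn,\bi}.
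\]

Let $k_{n_t}\to\infty$ be integers. Cut $\R_\bn$ vertically into $k_{n_1}$ bands, and cut each band horizontally into $k_{n_2}$ blocks $\K_\bs$, in such a way that
\[
\mu_\bn:=\max_\bs\sum_{\bi\in\K_\bs}p_{\bn,\bi}\to0 .
\]
This follows from the requirement (5) of Zheng and Tan (2023) on the blocks. By (\ref{tails}), it holds for the grid of nearly equal blocks.

\medskip\noindent\textbf{Definition 1.1.} Condition $\mathbf D$ holds if there are integers $m_{n_t}\ge0$ with $k_{n_t}m_{n_t}/n_t\to0$ and $k_{n_1}k_{n_2}\alpha_\bn\to0$, where
\[
\alpha_\bn=\sup\big|P(\B_\bn^a(I\cup J))-P(\B_\bn^a(I))P(\B_\bn^a(J))\big|.
\]
The supremum is over all patterns $a$ and all rectangles $I,J\subseteq\R_\bn$ whose projections on the $t$-th axis are at distance at least $m_{n_t}$ for some $t$.

\medskip\noindent\textbf{Definition 1.2.} Condition $\mathbf D'$ holds if
\[
\beta_\bn:=\sum_\bs\ \sum_{\bi\ne\bj\in\K_\bs}P(X_\bi>v_{\bn,\bi},\,X_\bj>v_{\bn,\bj})\to0 .
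\]

Definition 1.1 is the condition $\mathbf D(u_{\bn,\bi},v_{\bn,\bi})$ of Zheng and Tan, with their family of rectangles read as the subrectangles of $\R_\bn$. Their proof applies it to unions of trimmed blocks, and Remark 4.1 covers that reading too. Definition 1.2 is their $\mathbf D'(v_{\bn,\bi})$ averaged over the blocks. They also require the probabilities of not exceeding a level to be of the same order at all sites. This is automatic, since by (\ref{tails}) these probabilities tend to $1$ uniformly.

\section{Main results}

Let $\varepsilon_\bi$ be the indicator that $X_\bi$ is observed. The array $\varepsilon=\{\varepsilon_\bi\}$ is always assumed independent of $\mathbf X$. Put $X_\bi(\varepsilon)=X_\bi$ if $\varepsilon_\bi=1$, and $X_\bi(\varepsilon)=\inf\{x:P(X_\bi\le x)>0\}$ otherwise. Define
\[
A_\bn=\bigcap_{\bi\in\R_\bn}\{X_\bi(\varepsilon)\le v_{\bn,\bi},\,X_\bi\le u_{\bn,\bi}\},\qquad
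S_\bn=\sum_{\bi\in\R_\bn}\varepsilon_\bi,\qquad W_\bn=\sum_{\bi\in\R_\bn}\varepsilon_\bi d_{\bn,\bi}.
\]
The usual assumption on the indicators is that, for a random variable $\lambda\in[0,1]$,
\begin{equation}\label{rate}
S_\bn/N\stackrel{P}{\longrightarrow}\lambda\qquad\text{as }\bn\to\infty .
\end{equation}

For an integer $r\le\min(n_1,n_2)$, the \emph{cells of order $r$} of $\R_\bn$ are the $r^2$ sets
\[
Q=\{\bi:(s_t-1)n_t/r<i_t\le s_tn_t/r,\ t=1,2\},\qquad 1\le s_1,s_2\le r.
\]
Let $\bar d_Q$ be the average of $d_{\bn,\bi}$ over $Q$. We say that condition $\mathbf H$ holds if
\[
\inf_{r\ge1}\ \limsup_{\bn\to\infty}\Delta_r(\bn)=0,\qquad\text{where}\quad
\Delta_r(\bn)=\sum_Q\sum_{\bi\in Q}|d_{\bn,\bi}-\bar d_Q|.
\]
This is a discrete analogue of the Kolmogorov--Riesz compactness condition in $L^1$. It permits trends on the scale of $\R_\bn$ and excludes persistent oscillation on smaller scales.

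\medskip\noindent\textbf{Theorem 2.1.} {\sl Suppose that (\ref{tails}), $\mathbf D$ and $\mathbf D'$ hold.

(i) For arbitrary indicators, $P(A_\bn)=e^{-\tau}E[e^{-W_\bn}]+o(1)$ as $\bn\to\infty$.

(ii) If $\mathbf H$ holds, then for all indicators satisfying (\ref{rate}),
\begin{equation}\label{weak}
\lim_{\bn\to\infty}P(A_\bn)=E[e^{-\lambda\kappa}e^{-(1-\lambda)\tau}].
\end{equation}

(iii) If $\mathbf H$ fails, there are independent indicators satisfying (\ref{rate}) with $\lambda=1/2$ for which (\ref{weak}) fails.}

\medskip\noindent\textbf{Remark 2.1.} Theorem 2.1 of Zheng and Tan (2023) is assertion (ii) without $\mathbf H$. By (iii), part (ii) covers every field and choice of levels for which that assertion is true. The gap in their proof is in the estimate of $J_{21}$, where the weights in the signed sum $\sum(\varepsilon_\bi-\lambda)d_{\bn,\bi}$ are replaced by a single weight. It is not enough for this step that the weights have the same order of magnitude.

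\medskip
For the almost sure limit we use the following condition of Zheng and Tan.

\medskip\noindent\textbf{Definition 2.1.} Let $m^*_{n_t}\to\infty$ be integers with $m^*_{n_t}=o(n_t)$, and let
\[
\M_{\bk\bn}=\{\bi\in\R_\bn:i_t\le\min(k_t,n_t)+m^*_{n_t},\ t=1,2\}.
\]
Condition $\mathbf D^*$ holds with gaps $m^*$ if, for some $\delta>0$ and $h(x)=(\log\log x)^{-1-\delta}$,
\begin{equation}\label{Dstar}
\sup_{\bk:\,k_1k_2<n_1n_2}\ \sup_a\Big|\mathrm{Cov}\Big(\ind_{\B^a_\bk(\R_\bk)},\,\ind_{\B^a_\bn(\R_\bn\setminus\M_{\bk\bn})}\Big)\Big|\ll h(n_1)h(n_2)\quad\text{as }\bn\to\infty .
\end{equation}

\medskip\noindent\textbf{Theorem 2.2.} {\sl Suppose that (\ref{tails}) holds, that $\mathbf D^*$ holds with gaps $m^*_{n_t}\ll n_t^{1-\theta}$ for some $\theta\in(0,1)$, and that the indicators are independent. Then
\begin{equation}\label{centred}
\lim_{\bn\to\infty}\frac1{\log n_1\log n_2}\sum_{\bk\in\R_\bn}\frac{\ind_{A_\bk}-P(A_\bk)}{k_1k_2}=0\quad a.s.
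\end{equation}
If (\ref{weak}) also holds, in particular under the assumptions of Theorem 2.1(ii), then
\begin{equation}\label{as}
\lim_{\bn\to\infty}\frac1{\log n_1\log n_2}\sum_{\bk\in\R_\bn}\frac{\ind_{A_\bk}}{k_1k_2}=E[e^{-\lambda\kappa}e^{-(1-\lambda)\tau}]\quad a.s.
\end{equation}}

\noindent\textbf{Remark 2.2.} The assumption $n_1=O(n_2)$ of Zheng and Tan is not needed. On the other hand, their statement allows any gaps $o(n_t)$, although their proof fixes the gaps to be $\log n_t$. Our bound on $m^*$ includes that choice, and Example 2.2 shows that it cannot simply be omitted.

\medskip
Two counterexamples close the section. Neither is used in the proofs.

\medskip\noindent\textbf{Example 2.1.} Let the $X_\bi$ be independent and uniform on $(0,1)$. Let $a_\bi=1$ exactly when $i_1+i_2$ is even, and take
\[
\varepsilon=a,\qquad u_{\bn,\bi}=1-1/N,\qquad v_{\bn,\bi}=1-(2+2a_\bi)/N .
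\]
Then $\tau=1$, $\kappa=3$ and $\lambda=1/2$. Use nearly equal blocks with $k_n=\lfloor\sqrt n\rfloor$, and let $m_n=m^*_n=\lceil\log n\rceil$. Both mixing coefficients vanish, and each block contributes $O((k_{n_1}k_{n_2})^{-2})$ to $\beta_\bn$. So all hypotheses of Theorems 2.1 and 2.2 of Zheng and Tan (2023) hold. Moreover, all tail probabilities are of the same order, and the blocks carry asymptotically equal tail mass. Yet
\[
P(A_\bn)=(1-4/N)^{S_\bn}(1-1/N)^{N-S_\bn}\to e^{-5/2},
\]
while the right side of (\ref{weak}) is $e^{-2}$. By bounded convergence (\ref{as}) fails too, even along $n_1=n_2$.

\medskip\noindent\textbf{Example 2.2.} Put $g(x)=\lfloor\log_2\log_2(x+3)\rfloor$, $k_x=\lceil g(x)^{1/8}\rceil$ and $m_x=m_x^*=\lceil xg(x)^{-1/2}\rceil$. Take mutually independent Bernoulli variables $Y_\bi$ and $Z_\bj$ with means $(i_1i_2)^{-1}$ and $(j_1j_2)^{-1/2}$, and let
\[
X_\bi=Y_\bi\big(1+Z_{(g(i_1),g(i_2))}\big),\quad U_\bn=\{\bi:n_t/2<i_t\le n_t,\ t=1,2\},\quad V_\bn=U_{(m_{n_1},m_{n_2})}.
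\]
The sets $U_\bn$ and $V_\bn$ are disjoint for large $\bn$. Let $\varepsilon\equiv1$, and let $u_{\bn,\bi}=v_{\bn,\bi}$ equal $1/2$ on $U_\bn$, $3/2$ on $V_\bn\setminus U_\bn$ and $3$ elsewhere. Then $\mathbf H$ is trivial and (\ref{tails}) holds with $\tau=\kappa=(\log2)^2$.

The expected numbers of exceedances and of pairs of exceedances in $V_\bn$ are $O((g(n_1)g(n_2))^{-1/2})$. The exceedances in $U_\bn$ are independent of these and of each other. Hence $\mathbf D$ and $\mathbf D'$ hold for nearly equal blocks. Since $V_\bn\subseteq\M_{\bk\bn}$, the covariances in (\ref{Dstar}) vanish.

We always have $P(A_\bk\mid Z)\le e^{-\tau}+o(1)$. If $Z_{(j,j)}=1$ and $g(i_1)=g(i_2)=j$ throughout $V_\bk$, then $P(A_\bk\mid Z)=e^{-2\tau}+o(1)$. For $n_1=n_2=2^{2^{j+1}}$, such $\bk$ carry a proportion $1/4+o(1)$ of the weight in (\ref{as}). By the Borel--Cantelli lemma, $Z_{(j,j)}=1$ infinitely often. So the conditional mean, given $Z$, of the average in (\ref{as}) has lower limit at most $\frac34e^{-\tau}+\frac14e^{-2\tau}<e^{-\tau}$. By conditional bounded convergence, (\ref{as}) fails.

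\section{Applications}

In this section we suppose that (\ref{tails}), $\mathbf D$ and $\mathbf D'$ hold. The first corollary restricts the marginals, and the second restricts only the indicators.

\medskip\noindent\textbf{Corollary 3.1.} {\sl If (\ref{rate}) holds and, for some continuous function $f$ on $[0,1]^2$,
\begin{equation}\label{profile}
\sum_{\bi\in\R_\bn}\big|d_{\bn,\bi}-N^{-1}f(i_1/n_1,i_2/n_2)\big|\to0,
\end{equation}
then (\ref{weak}) holds.}

\medskip\noindent\textbf{Remark 3.1.} The case $f\equiv\kappa-\tau$ covers identical marginals with levels not depending on $\bi$, which gives Krajka's theorem for fields. More generally, it covers the case where $p_{\bn,\bi}/p_{\bn,\bj}\to1$ and $q_{\bn,\bi}/q_{\bn,\bj}\to1$ uniformly in $\bi,\bj$.

\medskip\noindent\textbf{Corollary 3.2.} {\sl If, given $\lambda$, the indicators are independent with common mean $\lambda$, then (\ref{weak}) holds, whether or not $\mathbf H$ does.}

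\section{Auxiliary results and proofs}

We begin with three lemmas. The first two give the weak limit, and the third is used only for Theorem 2.2. If $N>C$, then $P(X_\bi\le v_{\bn,\bi})>0$, so $X_\bi(\varepsilon)\le v_{\bn,\bi}$ at every unobserved site. Therefore
\begin{equation}\label{merge}
A_\bn=\B_\bn^{\varepsilon}(\R_\bn)\qquad\text{for }N>C .
\end{equation}

The first lemma is the classical blocking argument with its error written out. See Leadbetter et al.\ (1983), H\"usler (1986) for variable boundaries, and, for fields, Pereira and Ferreira (2006) and Propositions 1.1 and 1.2 in Pereira and Tan (2017).

\medskip\noindent\textbf{Lemma 4.1.} {\sl For every pattern $a$,
\[
\Big|P(\B^a_\bn(\R_\bn))-\exp\Big(-\sum_{\bi\in\R_\bn}(q_{\bn,\bi}+a_\bi d_{\bn,\bi})\Big)\Big|
\le k_{n_1}k_{n_2}\alpha_\bn+C\sigma_\bn+\beta_\bn+C\mu_\bn,
\]
where $\sigma_\bn=k_{n_1}m_{n_1}/n_1+k_{n_2}m_{n_2}/n_2$.}

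\medskip\noindent\textbf{Proof.} Write $F(I)=P(\B_\bn^a(I))$ and $\pi_\bi=P(X_\bi>w^a_{\bn,\bi})=q_{\bn,\bi}+a_\bi d_{\bn,\bi}\le C/N$.

Suppose that a cut of length $\ell$, perpendicular to the $t$-th axis, divides a rectangle into $I$ and $J$. Let $I'$ be $I$ without its $m_{n_t}$ layers next to the cut; it may be empty. By the union bound, both $F(I'\cup J)-F(I\cup J)$ and $(F(I')-F(I))F(J)$ lie in $[0,Cm_{n_t}\ell/N]$. Since $|F(I'\cup J)-F(I')F(J)|\le\alpha_\bn$, we get
\[
|F(I\cup J)-F(I)F(J)|\le\alpha_\bn+Cm_{n_t}\ell/N .
\]
Cut off the bands one at a time, and then the blocks of each band. There are fewer than $k_{n_1}k_{n_2}$ cuts. The vertical ones have total length at most $k_{n_1}n_2$, and the horizontal ones at most $k_{n_2}n_1$. All factors lie in $[0,1]$, so the errors add:
\[
\Big|F(\R_\bn)-\prod_\bs F(\K_\bs)\Big|\le k_{n_1}k_{n_2}\alpha_\bn+C\sigma_\bn .
\]
Put $y_\bs=\sum_{\bi\in\K_\bs}\pi_\bi$, so that $y_\bs\le\mu_\bn$ and $\sum_\bs y_\bs\le C$. Since $w^a_{\bn,\bi}\ge v_{\bn,\bi}$, Bonferroni's inequalities give $\sum_\bs|F(\K_\bs)-(1-y_\bs)|\le\beta_\bn$. Also $|e^{-y}-(1-y)|\le y^2$ for $y\ge0$. Hence
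\[
\Big|\prod_\bs F(\K_\bs)-\prod_\bs e^{-y_\bs}\Big|\le\sum_\bs|F(\K_\bs)-e^{-y_\bs}|\le\beta_\bn+C\mu_\bn .
\]
Adding the last two displays proves the lemma. \hfill$\Box$

\medskip\noindent\textbf{Remark 4.1.} Suppose that $\mathbf D$ is assumed instead for separated unions of trimmed blocks, where a block is trimmed by deleting its last $m_{n_1}$ columns and $m_{n_2}$ rows. Raise the boundary to $+\infty$ at the deleted sites. This changes each of the two terms compared in the lemma by at most $C\sigma_\bn$, and the proof above then uses mixing only for such unions.

\medskip\noindent\textbf{Lemma 4.2.} {\sl If (\ref{rate}) and $\mathbf H$ hold, then $E|W_\bn-\lambda(\kappa-\tau)|\to0$.}

\medskip\noindent\textbf{Proof.} Fix $r$, and replace $d_{\bn,\bi}$ by $\bar d_Q\in[0,C/N]$ on each cell $Q$ of order $r$. Since $|\varepsilon_\bi-\lambda|\le1$,
\[
\Big|W_\bn-\lambda\sum_{\bi\in\R_\bn}d_{\bn,\bi}\Big|\le\Delta_r(\bn)+\frac CN\sum_Q\Big|\sum_{\bi\in Q}(\varepsilon_\bi-\lambda)\Big| .
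\]
By inclusion--exclusion, each of the $r^2$ inner sums is a signed sum of four terms $S_\bl-\lambda l_1l_2$, with $l_t=\lfloor s_tn_t/r\rfloor$ and $0\le s_t\le r$. Such a term is zero if $s_1s_2=0$. Otherwise $\bl\to\infty$, and the term is $o(N)$ in $L^1$ by (\ref{rate}) and bounded convergence. As $\sum d_{\bn,\bi}\to\kappa-\tau$, we obtain
\[
\limsup_{\bn\to\infty}E|W_\bn-\lambda(\kappa-\tau)|\le\limsup_{\bn\to\infty}\Delta_r(\bn).
\]
Now take the infimum over $r$. \hfill$\Box$

\medskip
The next lemma deletes the sites of $\M_{\bk\bl}$, as Pereira and Tan (2017) and Zheng and Tan (2023) do. Their case distinctions are avoided by means of the symmetric quantity
\[
\rho(\bk,\bl)=\prod_{t=1}^2\frac{\min(k_t,l_t)}{\max(k_t,l_t)} .
\]

\noindent\textbf{Lemma 4.3.} {\sl Under the assumptions of Theorem 2.2 there is $n_0\ge16$ such that, whenever $k_1,k_2,l_1,l_2\ge n_0$ and $k_1k_2<l_1l_2$,
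\[
|\mathrm{Cov}(\ind_{A_\bk},\ind_{A_\bl})|\ll h(l_1)h(l_2)+\rho(\bk,\bl)^{\theta/2}.
\]}

\noindent\textbf{Proof.} Choose $n_0$ so large that (\ref{Dstar}) and (\ref{merge}) apply. Let $A'=\B_\bl^\varepsilon(\R_\bl\setminus\M_{\bk\bl})\supseteq A_\bl$. The variables $P(A_\bk\mid\varepsilon)$ and $P(A'\mid\varepsilon)$ depend on disjoint sets of indicators, so they are independent. Hence, by (\ref{Dstar}),
\[
|\mathrm{Cov}(\ind_{A_\bk},\ind_{A'})|=|E\,\mathrm{Cov}(\ind_{A_\bk},\ind_{A'}\mid\varepsilon)|\ll h(l_1)h(l_2).
\]
Replacing $A'$ by $A_\bl$ changes the covariance by at most $P(A'\setminus A_\bl)$. Put $x_t=\min(k_t,l_t)/l_t\in[1/l_t,1]$. Then $m^*_{l_t}/l_t\ll l_t^{-\theta}\le x_t^\theta$, and so
\[
P(A'\setminus A_\bl)\le\frac{C\,\#\M_{\bk\bl}}{l_1l_2}\le C\prod_{t=1}^2\Big(x_t+\frac{m^*_{l_t}}{l_t}\Big)\ll(x_1x_2)^\theta .
\]
Finally, $l_1l_2\ge(k_1k_2l_1l_2)^{1/2}$ gives $x_1x_2\le\rho(\bk,\bl)^{1/2}$. \hfill$\Box$

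\medskip\noindent\textbf{Proof of Theorem 2.1(i) and (ii):} The bound in Lemma 4.1 tends to zero and does not depend on $a$. Since $\varepsilon$ is independent of $\mathbf X$, conditioning on $\varepsilon$ in (\ref{merge}) gives
\[
P(A_\bn)=E\exp\Big(-\sum_{\bi\in\R_\bn}q_{\bn,\bi}-W_\bn\Big)+o(1)=e^{-\tau}E[e^{-W_\bn}]+o(1).
\]
This is (i). Under the assumptions of (ii), Lemma 4.2 gives $E[e^{-W_\bn}]\to E[e^{-\lambda(\kappa-\tau)}]$, and (\ref{weak}) follows. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem 2.1(iii):} We make the sites with large $d_{\bn,\bi}$ more likely to be observed. Since $\mathbf H$ fails, there is $\eta>0$ with $\limsup_\bn\Delta_r(\bn)>\eta$ for every $r$. Starting from $\bn^{(1)}=(1,1)$, choose $\bn^{(j)}$ for $j\ge2$ with
\[
n^{(j)}_t\ge j^2n^{(j-1)}_t,\qquad \Delta_{j^2}(\bn^{(j)})>\eta .
\]
Write $N_j=n^{(j)}_1n^{(j)}_2$. The sets $G_j=\{\bi:n_t^{(j)}/j<i_t\le n_t^{(j)},\ t=1,2\}$ are disjoint, and $G_j$ is a union of cells $Q$ of order $j^2$ of $\R_{\bn^{(j)}}$. On each such cell put
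\[
z_\bi=\frac{N_j}{2C}\big(d_{\bn^{(j)},\bi}-\bar d_Q\big),
\]
and put $z_\bi=0$ outside $\bigcup_jG_j$. Then $|z_\bi|\le1/2$, and the $z_\bi$ sum to zero over each of these cells. Take independent indicators with $E\varepsilon_\bi=1/2+z_\bi$. The variances of $S_\bn/N$ and $W_\bn$ are $O(1/N)$, so it suffices to study their means.

A cell $Q\subseteq G_j$ contributes to $ES_\bn-N/2=\sum_{\bi\in\R_\bn}z_\bi$ only if it meets both $\R_\bn$ and its complement. Because it meets $\R_\bn$, we have $n_t>n_t^{(j)}/j$, so its diameter in direction $t$ is less than $n_t/j$. Because it meets the complement, $j\ge j(\bn):=\min\{j':\R_{\bn^{(j')}}\not\subseteq\R_\bn\}$, and $j(\bn)\to\infty$. Every contributing site of $\R_\bn$ thus has $i_t>n_t(1-1/j(\bn))$ for some $t$. There are $o(N)$ such sites, so (\ref{rate}) holds with $\lambda=1/2$.

Now take $\bn=\bn^{(j)}$ with $j>2C/\eta$. The set $\R_\bn\setminus G_j$ has at most $2N_j/j$ sites. It contributes at most $C/j$ to $\sum|z_\bi|d_{\bn,\bi}$ and at most $2C/j$ to $\Delta_{j^2}(\bn)$. By the Cauchy--Schwarz inequality,
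\begin{align*}
EW_\bn-\frac12\sum_{\bi\in\R_\bn}d_{\bn,\bi}=\sum_{\bi\in\R_\bn}z_\bi d_{\bn,\bi}
&\ge\frac{N_j}{2C}\sum_{Q\subseteq G_j}\sum_{\bi\in Q}(d_{\bn,\bi}-\bar d_Q)^2-\frac Cj\\
&\ge\frac{(\eta-2C/j)^2}{2C}-\frac Cj .
\end{align*}
Part (i) now gives $\limsup_jP(A_{\bn^{(j)}})\le e^{-(\kappa+\tau)/2}e^{-\eta^2/(2C)}$, so (\ref{weak}) fails. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem 2.2:} We use the standard variance and subsequence method; compare Berkes and Cs\'aki (2001) and Tan and Wang (2014). Put $L_\bn=\log n_1\log n_2$ and
\[
T_\bn=\sum_{\bk\in\R_\bn,\ k_1,k_2\ge n_0}\frac{\ind_{A_\bk}-P(A_\bk)}{k_1k_2}.
\]
The omitted indices have total weight $O(\log n_1+\log n_2)=o(L_\bn)$. So for (\ref{centred}) it suffices to show that $T_\bn/L_\bn\to0$ a.s.

Expand $ET_\bn^2$ as a sum over pairs $(\bk,\bl)$. For each $\bk$, at most $k_1k_2$ indices $\bl$ satisfy $l_1l_2=k_1k_2$, so these pairs contribute $O(L_\bn)$. To the other pairs we apply Lemma 4.3 and the bounds
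\[
\sup_{l\ge1}\sum_{k\ge1}\frac1k\Big(\frac{\min(k,l)}{\max(k,l)}\Big)^{\theta/2}\le\frac4\theta,\qquad
\sum_{l=n_0}^n\frac{h(l)}l\ll h(n)\log n .
\]
The first follows by comparison with an integral, and the second by splitting the sum at $\exp\sqrt{\log n}$. For $n_1,n_2\ge n_0$ we get
\[
E(T_\bn/L_\bn)^2\ll L_\bn^{-1}+h(n_1)h(n_2)\ll h(n_1)h(n_2).
\]

Choose $c$ with $1/(1+\delta)<c<1$, and let $\nu_j=\lceil\exp\exp(j^c)\rceil$ and $\nu(\bj)=(\nu_{j_1},\nu_{j_2})$. Since $\sum_jh(\nu_j)<\infty$, the series $\sum_\bj(T_{\nu(\bj)}/L_{\nu(\bj)})^2$ has finite mean. Its terms therefore tend to zero a.s. If $\nu_{j_t}\le n_t<\nu_{j_t+1}$ for $t=1,2$, then
\[
|T_\bn-T_{\nu(\bj)}|\le\sum_{\bk\in\R_\bn\setminus\R_{\nu(\bj)}}\frac1{k_1k_2}=o(L_\bn),
\]
because $\log\nu_{j+1}/\log\nu_j\to1$. This proves (\ref{centred}). The logarithmic averages of a bounded convergent array converge to its limit, so (\ref{weak}) and (\ref{centred}) give (\ref{as}). \hfill$\Box$

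\medskip\noindent\textbf{Proof of Corollary 3.1:} The quantity $\Delta_r(\bn)$ is at most twice the sum in (\ref{profile}), plus the largest oscillation of $f$ on a square of side $1/r$. Hence $\mathbf H$ holds, and Theorem 2.1(ii) applies. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary 3.2:} Conditioning on $\lambda$ gives $E(W_\bn-\lambda\sum d_{\bn,\bi})^2\le\sum d_{\bn,\bi}^2\le C^2/N$. Now apply Theorem 2.1(i). \hfill$\Box$

\end{document}
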